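\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm,bm}

\newcommand{\mf}{\mathbf}
\newcommand{\bP}{\bm{\mathcal{P}}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bPhi}{\bm{\Phi}}
\newcommand{\bPsi}{\bm{\Psi}}
\newcommand{\bSig}{\bm{\Sigma}}
\newcommand{\bDel}{\bm{\Delta}}
\newcommand{\lG}{\lambda_{\mathcal{G}}}
\newcommand{\QG}{\mf{Q}_{\mathcal{G}}}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Note on the Optimality of ODEFTC for Linear Time-Varying Systems:\\ A Short Proof and the Sharp Gain Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

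\begin{document}
\maketitle

\begin{abstract}
\noindent Perez-Salesa, Aldana-López and Sagüés state that the ODEFTC distributed filter has bounded error covariance when its consensus gain $\kappa$ exceeds an explicit value $\kappa_0$, and that it approaches the Kalman-Bucy filter as $\kappa\to\infty$. We show that this is false with their $\kappa_0$, and give a short proof of the theorem with threshold $(2N-1)\kappa_0$, where $N\geq2$ is the number of nodes. The factor $2N-1$ cannot be reduced for any $N$. Above the threshold, the asymptotic excess covariance is $O(1/\kappa)$. We assume a bounded, uniformly completely observable model and a connected undirected graph. As in the original analysis, we also require the Riccati solutions to exist for all time and be eventually positive definite, and the auxiliary consensus protocol to converge in finite time.
\end{abstract}

\section{Introduction}

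This note concerns the estimation of a continuous-time linear stochastic system by a network of $N$ sensors, each of which talks only to its neighbors. The benchmark is the Kalman-Bucy filter \cite{KB} fed with all the measurements. The question is whether every node can come arbitrarily close to its error covariance.

Olfati-Saber \cite{OS} coupled local filters through a consensus term. For linear time-invariant (LTI) systems, Battilotti, Cacace, d'Angelo and Germani \cite{BCDG} proved that such a filter attains the benchmark as its consensus gain $\kappa$ tends to infinity. Steady-state expansions in $1/\kappa$ for that filter appear in \cite{Lyu}. The ODEFTC algorithm (Optimal Distributed Estimation based on Fixed-Time Consensus) of Perez-Salesa, Aldana-López and Sagüés \cite{ODEFTC} extends the construction to linear time-varying (LTV) systems. Its optimality in that setting is the main result of \cite[Theorem 2]{PAS}, where it is stated for all $\kappa$ above an explicit $\kappa_0$. We know of no other proof for LTV systems.

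That statement cannot be proved as it stands, because a scalar system with two nodes violates it (Section \ref{sec:example}). Under the assumptions of Section \ref{sec:assumptions}, we prove all its conclusions for $\kappa>(2N-1)\kappa_0$, with an explicit $O(1/\kappa)$ bound, and we show that the factor $2N-1$ is the best possible.

The proof is a comparison between two matrices. The gap between the distributed and centralized covariances solves a linear equation whose forcing term is a square. Up to an integrable transient, this term acts only in the directions in which the nodes disagree. The block-diagonal matrix of local Riccati solutions is a supersolution of the homogeneous equation, with a margin of order $\kappa$ in those same directions. Hence a multiple of it of order $1/\kappa$ dominates the gap. This replaces the vectorized Lyapunov analysis of \cite{PAS}, its appendix and its perturbation step. We use none of the lemmas proved there, and the only external result in the proof is the classical upper bound for the Riccati equation.

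\section{Preliminaries}

\subsection{Notation}
We largely follow \cite{PAS}. The symbols $\mf I_N$ and $\mf U_N$ stand for the $N\times N$ identity and all-ones matrices, $\otimes$ for the Kronecker product, and $\preceq$ for the semidefinite order. Norms are Euclidean or spectral. Blocks indexed by the nodes are assembled with $\diag$ and $\col$. We write
\[
\mf J=(\mf U_N/N)\otimes\mf I_n,\qquad \mf H=\mf I_{Nn}-\mf J
\]
for the orthogonal projections onto agreement and disagreement. Time arguments are usually omitted, and differential relations hold almost everywhere.

\subsection{The ODEFTC Algorithm}
The state $\mf x\in\mathbb R^n$ and the measurement of node $i$ obey
\[
\dot{\mf x}=\mf A\mf x+\mf w,\qquad \mf y_i=\mf C_i\mf x+\mf v_i,\qquad t\geq0,
\]
with piecewise continuous coefficients. The white Gaussian noises $\mf w,\mf v_i$ have zero mean and intensities $\mf W\succeq\mf0$, $\mf R_i\succ\mf0$. They are independent of each other and of $\mf x(0)$, which is Gaussian with mean $\mf x_0$ and covariance $\mf P_0$. Put $\mf C=\col(\mf C_i)$, $\mf R=\diag(\mf R_i)$ and
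\[
\mf G_i=\mf C_i^\top\mf R_i^{-1}\mf C_i,\qquad \mf G=\textstyle\sum_i\mf G_i=\mf C^\top\mf R^{-1}\mf C,\qquad \mf G_d=\diag(\mf G_i).
\]
The $N\geq2$ nodes form a connected undirected graph with neighbor sets $\mathcal N_i$, Laplacian $\QG$ and algebraic connectivity $\lG$. Thus $\QG\otimes\mf I_n\succeq\lG\mf H$. Node $i$ runs \cite{ODEFTC}
\begin{subequations}
\begin{align}
\dot{\hat{\mf x}}_i&=\mf A\hat{\mf x}_i+N\mf P_i\mf C_i^\top\mf R_i^{-1}(\mf y_i-\mf C_i\hat{\mf x}_i)+\kappa\mf P_i\textstyle\sum_{j\in\mathcal N_i}(\hat{\mf x}_j-\hat{\mf x}_i),\label{eq:x}\\
\dot{\mf P}_i&=\mf A\mf P_i+\mf P_i\mf A^\top+\mf W-\mf P_i\hat{\mf Z}_i\mf P_i,\label{eq:Pi}\\
\hat{\mf Z}_i&=N\mf G_i-\mf Q_i,\qquad \dot{\mf Q}_i=\alpha\textstyle\sum_{j\in\mathcal N_i}\phi(\hat{\mf Z}_i-\hat{\mf Z}_j).\label{eq:Z}
\end{align}
\end{subequations}
Here $\kappa,\alpha,\xi>0$, $\gamma\in(0,1)$, and $\phi(z)=(|z|^{1-\gamma}+|z|^{1+\gamma}+\xi)\sgn z$ acts entrywise, with solutions understood in the sense of Filippov. The matrices $\mf P_i,\mf Q_i$ are symmetric, the initial values are deterministic, and $\sum_i\mf Q_i(0)=\mf0$. Equations \eqref{eq:Pi} and \eqref{eq:Z} do not involve $\kappa$ or the estimates.

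\subsection{Optimal Centralized Filter}
The error covariance $\mf P$ of the Kalman-Bucy filter \cite{KB} solves
\begin{equation}\label{eq:ric}
\dot{\mf P}=\mf A\mf P+\mf P\mf A^\top+\mf W-\mf P\mf G\mf P,
\end{equation}
with $\mf P(0)=\mf P_0$. It is to be compared with the true error covariance $\bP_i=\cov\{\mf x-\hat{\mf x}_i\}$ of node $i$, which in general differs from $\mf P_i$.

\subsection{Assumptions}\label{sec:assumptions}

\begin{assumption}\label{as:obs}
The pair $(\mf A,\mf C)$ is uniformly completely observable: if $\bPsi$ is the transition matrix of $\mf A$, there are $\tau,\mu>0$ such that
\[
\textstyle\int_t^{t+\tau}\|\mf C(s)\bPsi(s,t)\mf z\|^2\,ds\geq\mu\|\mf z\|^2\qquad\text{for all } t\geq0,\ \mf z\in\mathbb R^n.
\]
\end{assumption}

\begin{assumption}\label{as:bounds}
$\mf W$ is bounded, $\|\mf A\|\leq a$, $\|\mf C\|\leq c$, and $r_1\mf I\preceq\mf R\preceq r_2\mf I$ with $r_1>0$.
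\end{assumption}

\begin{assumption}\label{as:agree}
The solutions of \eqref{eq:Pi} exist on $[0,\infty)$, and there is $T\geq0$ such that $\hat{\mf Z}_i=\mf G$, $\mf P_i\succ\mf0$ and $\mf P\succ\mf0$ for all $i$ and all $t\geq T$.
\end{assumption}

The first two assumptions are those of \cite{PAS}. That paper writes $r_1\leq\|\mf R\|$ but uses $\|\mf R^{-1}\|\leq1/r_1$, and we have stated the condition as it is used. With $g=c^2/r_1$, it gives $\mf G_i\preceq\mf G\preceq g\mf I_n$.

Assumption \ref{as:agree} is weaker than what \cite{PAS} takes as its starting point, in its Remark 1 and in the Lemma 1 and Theorem 1 that it quotes from \cite{ODEFTC}. Positive definiteness is automatic if $\mf P_0,\mf P_i(0)\succ\mf0$, since \eqref{eq:Pi} is a Lyapunov equation with drift $\mf A-\frac12\mf P_i\hat{\mf Z}_i$ and forcing $\mf W\succeq\mf0$, and likewise for \eqref{eq:ric}. The Appendix proves the agreement $\hat{\mf Z}_i=\mf G$ under an explicit condition on $\alpha\xi$. It also shows that the condition quoted in \cite{PAS} is not always enough, which is why we assume agreement itself.

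\subsection{Auxiliary Result}
Under Assumptions \ref{as:obs} and \ref{as:bounds}, every solution of \eqref{eq:ric} that starts from a positive semidefinite matrix is bounded for all later times \cite[Lemma 3.2]{And}. This applies to $\mf P$ and, from time $T$ on, to each $\mf P_i$. Therefore
\[
p=\max_i\,\sup_{t\geq T}\|\mf P_i(t)\|
\]
is finite. It does not depend on $\kappa$.

\section{Optimality of ODEFTC for LTV Systems}

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:obs}, \ref{as:bounds} and \ref{as:agree} hold, and let
\[
\kappa>\kappa_*:=\frac{(2N-1)\,c^2}{2r_1\lG}.
\]
Then the following hold at every node $i$.
\begin{enumerate}
\item The estimate $\hat{\mf x}_i$ is unbiased if all nodes start at $\mf x_0$. For any other initial estimates, its bias tends to zero.
\item $\bP_i$ is bounded on $[0,\infty)$.
\item $\bP_i\succeq\mf P$ at all times, and
\[
\limsup_{t\to\infty}\|\bP_i(t)-\mf P(t)\|\leq b(\kappa):=\frac{2N^2c^2p}{r_1\lG(\kappa-\kappa_*)}.
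\]
In particular, $b(\kappa)\to0$ as $\kappa\to\infty$.
\end{enumerate}
\end{theorem}

\begin{remark}
This is \cite[Theorem 2]{PAS} with $\kappa_0=c^2/(2r_1\lG)$ replaced by $\kappa_*=(2N-1)\kappa_0$, a change that Proposition \ref{prop:sharp} shows to be unavoidable. The upper limit in item 3 bounds the limit used in \cite{PAS} whenever the latter exists. No controllability condition or uniform lower bound on $\mf P$ is needed.
\end{remark}

The hypotheses of Theorem \ref{th:main} are in force for the rest of this section.

\subsection{Error and Covariance Dynamics}
Define
\[
\bPi=\diag(\mf P_i),\qquad \mf D=N\mf G_d+\kappa\,\QG\otimes\mf I_n,\qquad \mf F=\mf I_N\otimes\mf A-\bPi\mf D,
\]
and let $\bPhi$ be the transition matrix of $\mf F$. By \eqref{eq:x}, the stacked error $\mf e=\col(\mf x-\hat{\mf x}_i)$ satisfies
\begin{equation}\label{eq:e}
\dot{\mf e}=\mf F\mf e+\col(\mf w-N\mf P_i\mf C_i^\top\mf R_i^{-1}\mf v_i).
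\end{equation}
For a symmetric matrix function $\mf Y$, write $\mathcal L\mf Y=\dot{\mf Y}-\mf F\mf Y-\mf Y\mf F^\top$. Variation of constants gives the comparison principle
\begin{equation}\label{eq:comp}
\mathcal L\mf Y\succeq\mf0\text{ on }[s,t]\quad\Longrightarrow\quad\mf Y(t)\succeq\bPhi(t,s)\mf Y(s)\bPhi(t,s)^\top.
\end{equation}
The covariance $\bP=\cov\{\mf e\}$ has diagonal blocks $\bP_i$ and obeys
\begin{equation}\label{eq:cov}
\mathcal L\bP=\mf U_N\otimes\mf W+N^2\bPi\mf G_d\bPi.
\end{equation}
As in \cite{PAS}, we study the gap $\mf X=\bP-\mf B$, where $\mf B=\mf U_N\otimes\mf P$. Note that $\mf X(0)=\mf0$.

\begin{lemma}\label{lem:square}
For $t\geq0$, $\ \mathcal L\mf X=(N\bPi-\mf B)\,\mf G_d\,(N\bPi-\mf B)$.
\end{lemma}
\begin{proof}
Since $\QG\mf U_N=\mf0$, we have $\mf D\mf B=N\mf G_d\mf B$. Also, $\mf U_N\otimes\mf P\mf G\mf P=\mf B\mf G_d\mf B$. Hence \eqref{eq:ric} gives
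\[
\mathcal L\mf B=\mf U_N\otimes\mf W-\mf B\mf G_d\mf B+N\bPi\mf G_d\mf B+N\mf B\mf G_d\bPi.
\]
Subtract this from \eqref{eq:cov}.
\end{proof}

\subsection{Choice of Consensus Gain for Stability}
The threshold comes from one inequality between the information available to the whole network and the damping $\mf D$. Put $\rho=\kappa_*/\kappa\in(0,1)$.

\begin{lemma}\label{lem:gain}
$\mf I_N\otimes\mf G\preceq(1+\rho)\mf D$.
\end{lemma}
\begin{proof}
Given $\mf z=\col(\mf z_i)$, let $\mf m$ be the mean of the $\mf z_i$ and $\mf d_i=\mf z_i-\mf m$. Fix $j$ and write $|\mf v|_j^2=\mf v^\top\mf G_j\mf v$. Cauchy-Schwarz applied to $\mf d_j=-\sum_{i\neq j}\mf d_i$ gives $N|\mf d_j|_j^2\leq(N-1)\sum_i|\mf d_i|_j^2$. Young's inequality gives $|\mf m|_j^2\leq(1+\rho)|\mf z_j|_j^2+(1+\rho^{-1})|\mf d_j|_j^2$. Using these and $1\leq\frac12(1+\rho^{-1})$,
\begin{align*}
\textstyle\sum_i|\mf z_i|_j^2&=N|\mf m|_j^2+\textstyle\sum_i|\mf d_i|_j^2\\
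&\leq(1+\rho)N|\mf z_j|_j^2+(1+\rho^{-1})(N-\tfrac12)\textstyle\sum_i|\mf d_i|_j^2.
\end{align*}
Summing over $j$ and using $\mf G\preceq g\mf I_n$,
\[
\mf I_N\otimes\mf G\preceq(1+\rho)N\mf G_d+(1+\rho^{-1})(N-\tfrac12)g\,\mf H.
\]
Finally, $(N-\frac12)g=\rho\kappa\lG$, so the last term equals $(1+\rho)\kappa\lG\mf H$, which is at most $(1+\rho)\kappa\,\QG\otimes\mf I_n$.
\end{proof}

For $t\geq T$, every $\mf P_i$ solves \eqref{eq:ric}. Lemma \ref{lem:gain} then shows that $\bPi$ is a supersolution:
\begin{equation}\label{eq:super}
\begin{aligned}
\mathcal L\bPi&=\mf I_N\otimes\mf W+\bPi(2\mf D-\mf I_N\otimes\mf G)\bPi\\
&\succeq(1-\rho)\,\bPi\mf D\bPi\ \succeq\ (\kappa-\kappa_*)\lG\,\bPi\mf H\bPi.
\end{aligned}
\end{equation}
Stability follows by the classical argument for a single filter \cite{KB,And}, with the inverse covariance as Lyapunov weight. This weight is used for networks in \cite{OS,PAS}.

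\begin{lemma}\label{lem:stable}
For each $s\geq0$, $\ \bPhi(t,s)\to\mf0$ as $t\to\infty$.
\end{lemma}
\begin{proof}
Let $\dot{\mf z}=\mf F\mf z$. By \eqref{eq:super}, for $t\geq T$,
\[
\tfrac{d}{dt}(\mf z^\top\bPi^{-1}\mf z)=-\mf z^\top\bPi^{-1}(\mathcal L\bPi)\bPi^{-1}\mf z\leq-(1-\rho)\,\mf z^\top\mf D\mf z,
\]
so $\int_T^\infty\mf z^\top\mf D\mf z\,dt<\infty$. The blocks of $\mf z$ satisfy $\dot{\mf z}_i=\mf A\mf z_i+\mf u_i$, where $\mf u=-\bPi\mf D\mf z$. Both $\mf u_i$ and $\mf C\mf z_i$ are square integrable on $[T,\infty)$, because $\mf D$ is bounded and
\[
\|\mf u\|^2\leq p^2\|\mf D\|\,\mf z^\top\mf D\mf z,\qquad \|\mf C\mf z_i\|^2\leq r_2\,\mf z_i^\top\mf G\mf z_i\leq2r_2\,\mf z^\top\mf D\mf z,
\]
the last step by Lemma \ref{lem:gain}. Now multiply the identity
\[
\bPsi(t',t)\mf z_i(t)=\mf z_i(t')-\textstyle\int_t^{t'}\bPsi(t',r)\mf u_i(r)\,dr
\]
by $\mf C(t')$ and take $L^2$ norms over $t'\in[t,t+\tau]$. Assumptions \ref{as:obs} and \ref{as:bounds} give
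\[
\sqrt\mu\,\|\mf z_i(t)\|\leq\|\mf C\mf z_i\|_{L^2[t,t+\tau]}+c\tau e^{a\tau}\|\mf u_i\|_{L^2[t,t+\tau]}\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Effect of the Transient in $\mf P_i(t)$}
Let $\bDel_i=\mf P_i-\mf P$ and, for $t\geq T$, let $\eta_i=\tr(\mf P_i^{-1}\bDel_i\mf G\bDel_i)\geq0$. We only need $\eta_i$ to be integrable. The function used to show this is, up to constants, the symmetrized relative entropy of two centered Gaussians. For relative entropy as a tool in filter stability, see \cite{COC}.

\begin{lemma}\label{lem:transient}
$\int_T^\infty\eta_i\,dt<\infty$.
\end{lemma}
\begin{proof}
Both $\mf P$ and $\mf P_i$ solve \eqref{eq:ric} for $t\geq T$. The terms containing $\mf A$ cancel in
\[
\tfrac{d}{dt}\tr(\mf P_i^{-1}\mf P)=\tr\big[\mf G(\mf P-\mf P\mf P_i^{-1}\mf P)\big]+\tr\big[\mf W(\mf P_i^{-1}-\mf P_i^{-1}\mf P\mf P_i^{-1})\big].
\]
Add the same formula with $\mf P$ and $\mf P_i$ exchanged, and apply
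\[
\mf S+\mf V-\mf S\mf V^{-1}\mf S-\mf V\mf S^{-1}\mf V=-(\mf S-\mf V)(\mf S^{-1}+\mf V^{-1})(\mf S-\mf V)\preceq\mf0
\]
to $(\mf S,\mf V)=(\mf P_i,\mf P)$ and to $(\mf P_i^{-1},\mf P^{-1})$. The result is
\[
\tfrac{d}{dt}\tr(\mf P_i^{-1}\mf P+\mf P^{-1}\mf P_i)\leq-\tr\big[\mf G\bDel_i(\mf P_i^{-1}+\mf P^{-1})\bDel_i\big]\leq-\eta_i.
\]
The trace being differentiated is positive, so the claim follows by integration.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}
By \eqref{eq:e}, $\mathbb E\{\mf e(t)\}=\bPhi(t,0)\mathbb E\{\mf e(0)\}$. Item 1 follows from this and Lemma \ref{lem:stable}.

Lemma \ref{lem:square} and \eqref{eq:comp} give $\mf X\succeq\mf0$. For an upper bound, put $\bDel=\diag(\bDel_i)$ and split the factor in Lemma \ref{lem:square} as
\[
N\bPi-\mf B=N\bPi\mf H+N\bDel\mf J.
\]
We have $\mf G_d\preceq g\mf I_{Nn}$ and $N^2\mf J\mf G_d\mf J=\mf U_N\otimes\mf G\preceq N\mf I_N\otimes\mf G$. Moreover, $\bDel_i\mf G\bDel_i\preceq\eta_i\mf P_i$, since the trace of a positive semidefinite matrix bounds its norm. Thus, for $t\geq T$ and with $\eta=2N\sum_i\eta_i$,
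\begin{equation}\label{eq:forcing}
\begin{aligned}
\mathcal L\mf X&\preceq2N^2\,\bPi\mf H\mf G_d\mf H\bPi+2N^2\,\bDel\mf J\mf G_d\mf J\bDel\\
&\preceq2N^2g\,\bPi\mf H\bPi+\eta\,\bPi.
\end{aligned}
\end{equation}
Fix $s\geq T$ and define, for $t\geq s$,
\[
\beta=\frac{2N^2g}{\lG(\kappa-\kappa_*)},\qquad\theta(t)=\beta+\int_s^t\eta(r)\,dr,\qquad\mf Y=\theta\bPi-\mf X.
\]
By \eqref{eq:super}, \eqref{eq:forcing} and $\theta\geq\beta$, we get $\mathcal L\mf Y=\eta\bPi+\theta\mathcal L\bPi-\mathcal L\mf X\succeq\mf0$. So \eqref{eq:comp} yields
\[
\mf0\preceq\mf X(t)\preceq\theta(t)\bPi(t)-\bPhi(t,s)\mf Y(s)\bPhi(t,s)^\top.
\]
The last term tends to zero by Lemma \ref{lem:stable}, whence
\[
\limsup_{t\to\infty}\|\mf X(t)\|\leq p\Big(\beta+\int_s^\infty\eta\,dr\Big).
\]
Letting $s\to\infty$ and using Lemma \ref{lem:transient}, we obtain $\limsup_{t\to\infty}\|\mf X(t)\|\leq p\beta=b(\kappa)$. The diagonal blocks of $\mf X$ are $\bP_i-\mf P$, so item 3 holds. Item 2 follows because $\mf X$ is continuous and $\mf P$ is bounded. \qed

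\section{Example: Sharpness of the Threshold}\label{sec:example}

Take a scalar system on the complete graph with $N\geq2$ nodes, where only the first node measures the state. For a parameter $w\in[0,1]$, let
\[
\mf A=\tfrac{1-w}{2},\qquad\mf W=w,\qquad\mf C_1=1,\qquad\mf C_i=0\ \ (i>1),\qquad\mf R_i=1.
\]
Start from $\hat{\mf x}_i(0)=\mf x_0$, $\mf P_i(0)=\mf P_0=1$ and $\mf Q_i(0)=N\mf G_i-1$, which sum to zero as required. Then $\hat{\mf Z}_i=\mf P_i=\mf P=1$ for all $t$. Assumptions \ref{as:obs}--\ref{as:agree} hold, and so do all the hypotheses of \cite[Theorem 2]{PAS}. Here $c=r_1=1$ and $\lG=N$, so
\[
\kappa_0=\frac1{2N},\qquad\kappa_*=\frac{2N-1}{2N},\qquad\mf F=\tfrac{1-w}{2}\mf I_N-N\mf G_d-\kappa(N\mf I_N-\mf U_N),
\]
with $\mf G_d=\diag(1,0,\dots,0)$.

\begin{proposition}\label{prop:sharp}
For every $N\geq2$ and $0<\kappa\leq\kappa_*$, there is $w\in[0,1]$ for which this example has $\sum_i\bP_i(t)\to\infty$. If $\kappa<\kappa_*$, one can take $w>0$.
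\end{proposition}
\begin{proof}
The vector $\mf z=(N-1,2N-1,\dots,2N-1)^\top$ satisfies
\[
\|\mf z\|^2=N(N-1)(4N-3),\qquad\mf z^\top(N\mf I_N-\mf U_N)\mf z=N^2(N-1).
\]
Therefore
\[
\mf z^\top\mf F\mf z=N^2(N-1)(\kappa_*-\kappa)-\tfrac w2\|\mf z\|^2.
\]
This is nonnegative for $w=0$, and also for small $w>0$ if $\kappa<\kappa_*$. The largest eigenvalue $\nu$ of the symmetric matrix $\mf F$ is then nonnegative. The off-diagonal entries of $\mf F$ are positive, so by the Perron-Frobenius theorem $\nu$ has an eigenvector $\mf q$ with positive entries. By \eqref{eq:cov},
\[
\tfrac{d}{dt}\,\mf q^\top\bP\mf q\geq2\nu\,\mf q^\top\bP\mf q+N^2q_1^2\geq N^2q_1^2>0.
\]
Hence $\tr\bP\to\infty$.
\end{proof}

For instance, $N=2$, $w=1/5$ and $\kappa=1/3>\kappa_0=1/4$ give
\[
\mf F=\begin{bmatrix}-29/15&1/3\\1/3&1/15\end{bmatrix},
\]
which has a positive eigenvalue. Items 2 and 3 of \cite[Theorem 2]{PAS} both fail.

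\begin{remark}
The proof of \cite[Lemma 2]{PAS} lets the mean error and the disagreement evolve separately, but they are coupled. With $\mf P_i=\mf P$ and the notation of Lemma \ref{lem:gain}, a solution of $\dot{\mf z}=\mf F\mf z$ has $\dot{\mf m}=(\mf A-\mf P\mf G)\mf m-\mf P\sum_i\mf G_i\mf d_i$. The last term is omitted there.
\end{remark}

\begin{remark}
The order $1/\kappa$ cannot be improved either. In the example, Lemma \ref{lem:square} gives $\frac{d}{dt}\tr\mf X\geq N(N-1)-2\|\mf F\|\tr\mf X$. Since $\|\mf F\|\leq N(\kappa+2)$, it follows that $\liminf_{t\to\infty}\tr\mf X\geq(N-1)/(2\kappa+4)$.
\end{remark}

\section{Conclusions}
Under Assumptions \ref{as:obs}--\ref{as:agree}, a single matrix comparison shows that every ODEFTC node asymptotically comes within $O(1/\kappa)$ of the Kalman-Bucy covariance once $\kappa>(2N-1)c^2/(2r_1\lG)$. The smaller threshold stated in \cite{PAS} does not guarantee stability. Neither the factor $2N-1$ nor the order $1/\kappa$ can be improved in general, even for scalar LTI systems.

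\appendix
\section*{Appendix}
This appendix concerns only the agreement $\hat{\mf Z}_i=\mf G$ in Assumption \ref{as:agree}. As in \cite{PAS}, suppose that each $\mf Z_i=N\mf G_i$ is Lipschitz with $\|\dot{\mf Z}_i\|\leq L$. We show that agreement is reached in finite time if
\begin{equation}\label{eq:xi}
\alpha\xi\sqrt{\lG}\geq\sqrt N\,L.
\end{equation}
The argument is the standard one for signum-based average tracking, see \cite{CCR}.

Fix a matrix entry. Let $\zeta_i$ be that entry of $\hat{\mf Z}_i-\mf G$, and let $\bm\delta$ collect the differences $\zeta_i-\zeta_j$, one for each edge. Since $\phi$ is odd, $\sum_i\mf Q_i$ stays zero. So $\sum_i\zeta_i=0$ and $\|\bm\delta\|\geq\sqrt{\lG}\|\bm\zeta\|$. The $\ell^q$ norm dominates the Euclidean norm for $1\leq q\leq2$, so \eqref{eq:Z} and \eqref{eq:xi} give
\[
\tfrac12\tfrac{d}{dt}\|\bm\zeta\|^2\leq\sqrt NL\|\bm\zeta\|-\alpha\textstyle\sum_k\big(\xi|\delta_k|+|\delta_k|^{2-\gamma}\big)\leq-\alpha\big(\sqrt{\lG}\|\bm\zeta\|\big)^{2-\gamma}.
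\]
Hence $\bm\zeta$ reaches zero in finite time and stays there.

The condition quoted in \cite[Lemma 1]{PAS} has $2$ in place of $\sqrt N$. It implies \eqref{eq:xi} if $N\leq4$ or $L=0$, but it does not always ensure agreement. Join two complete graphs on four nodes by one edge, so that $\lG=3-\sqrt7$. Take $n=1$ and $\mf Z_i=2\pm\sin t$, with one sign on each half, so that $L=1$. Agreement forces the sum of the $\dot{\mf Q}_i$ over one half to be $\pm4\cos t$. Only the joining edge contributes to this sum, and at agreement it contributes at most $\alpha\xi$ in absolute value. Thus $\alpha\xi\geq4$ is necessary, whereas $2/\sqrt{\lG}<3.4$.

\end{document}
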